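# Energy-Limited Selection of Volatile Clients: The Optimal Competitive Ratio and Its Compatibility With Sublinear Stochastic Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies client selection in over-the-air federated learning when each of $K$ clients has its own battery and may drop out after spending energy. The server selects and observes at most $m$ clients in each of $T$ rounds, and maximizes the number of aggregated updates. An attempt costs at most one unit, and the smallest battery holds $\rho T$ units. For adversarial dropouts and costs, the benchmark is the best energy-feasible schedule of nonincreasing selection probabilities, a class that includes all fixed distributions. For fixed $K,m,\rho$, we show that the optimal competitive ratio is exactly $1+\ln(1/\rho)$. Our main result adds a stochastic guarantee. After the batteries are normalized to equal size, let a parameter $w\in[16\rho,1]$ be given. One algorithm never exceeds a budget, has regret $O(\rho^{-4}\sqrt{mKT\ln(KT)})$ against the best dynamic policy in every i.i.d. environment with mean costs at least $w$, and has ratio $\max\{1+\ln(1/\rho),\,w^{-1}(1-\sqrt{\rho/w})^{-3}\}$ against every adaptive adversary. For fixed $w$ and sufficiently small $\rho$, this is the optimal ratio. A term of order $1/w$ is necessary when $K\ge mw/\rho$. The ratio previously known to be compatible with sublinear stochastic regret is $1/\rho$.**

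***Index Terms*—Bandits with knapsacks, client selection, competitive ratio, energy constraint, federated learning, volatile client.**

## I. Introduction

### A. Background

In federated learning (FL), devices train a common model and keep their data [2]. Over-the-air computation (AirComp) lets them upload simultaneously, because the wireless channel adds their signals [3]. Energy remains a bottleneck, and a device that abandons its local training drains its battery without contributing an update.

Shi, Lin, Wang, Li, and Zomaya [1] formulated the resulting selection problem. Guided by a convergence bound, they maximize the total number of aggregated updates subject to one energy budget per client. They treat dropouts as adversarial and propose DCSE, a multiple-play variant of Exp3.

### B. Motivation

The guarantee for DCSE is Theorem 2 of [1]. It bounds a regret in which round $t$ is divided by the number $n_t$ of clients that still have enough energy:
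$$R_T\le K\lambda_0r_s\sum_t\frac1{n_t}+\frac{\ln K}{\lambda_0}.\tag{1}$$
Here $r_s$ is the selection ratio and $\lambda_0$ is the learning rate. The right side is always at least $2\sqrt{r_sT\ln K}$, so the constant bound also stated in [1] does not follow from (1). If no battery runs out, the optimized bound (1) amounts to $2\sqrt{mKT\ln K}$ lost updates, where $m=r_sK$.

When batteries do run out, (1) does not quantify the loss from spending energy at the wrong time. Two requirements then compete. An adversary forces the server to spend heavily early and also to keep a reserve for later. A stationary environment requires it to use up the batteries of the reliable clients. We show when both requirements can be met. The contributions are as follows.

- We give an algorithm, ECSE, with competitive ratio $1+\ln(1/\rho)$ against nonincreasing schedules. It obeys every budget surely and tolerates adaptive adversaries. Without binding budgets, its regret is $O(\sqrt{mKT\ln(eK/m)})$, which removes the factor $\sqrt{\ln K}$ from (1) for fixed $r_s$ (Theorem 1).
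- As our main result, we give an extension, ECSE-R, for $\rho\le w/16$. It has square-root regret, up to a logarithmic factor, in i.i.d. environments whose normalized mean costs are at least $w$. It keeps the ratio $1+\ln(1/\rho)$ whenever this number is at least $w^{-1}(1-\sqrt{\rho/w})^{-3}$ (Theorem 2).
- We prove that no algorithm has a ratio below $1+\ln(1/\rho)$, so sublinear adversarial regret is impossible when $\rho<1$. For equal budgets with $\rho\le w$ and $K\ge mw/\rho$, the stochastic guarantee also forces a ratio of at least $1/(w+\rho/m)$ (Theorem 3).

## II. Related Works

### A. Client Selection

Huang et al. [4] applied Exp3 to volatile clients without energy budgets. Sun et al. [5] scheduled energy-limited AirComp devices by Lyapunov optimization. Without budgets, selection is an adversarial semi-bandit problem, for which mirror descent is the standard method [6]. Zhou and Tomlin [7] studied multiple plays with one shared budget.

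### B. Bandits With Knapsacks

Our problem has the form of bandits with knapsacks [8] with $K$ resources. The stochastic semi-bandit case admits square-root regret [9]. In the adversarial case, the standard benchmark is a fixed distribution that stops when the first resource is exhausted. Immorlica et al. [10] obtained ratio $O(K\log T)$ for $K$ resources, and Kesselheim and Singla [11] obtained $O(\log K\log T)$.

The closest result to ours is that of Castiglioni, Celli, and Kroer [12]. Their algorithm has sublinear stochastic regret and adversarial ratio $1/\rho$. Fikioris and Tardos [13] showed that $1/\rho$ cannot be improved for general knapsacks with constant $\rho$, and obtained better ratios by restricting the adversary. Braverman et al. [14] instead restrict the spending pattern of the comparator.

We leave the adversary unrestricted and enlarge the standard benchmark. The improvement from $1/\rho$ to $1+\ln(1/\rho)$ comes from the fact that each resource belongs to one client.

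Several ingredients are borrowed: implicit exploration [15], tracking by Bregman projections [16], and optimism in a linear program [17], [9]. Logarithmic ratios from harmonic spending are familiar from one-way trading and online knapsack [18], [19]. Our first lower bound adapts the increasing-reward construction of [10].

## III. System Model

There are $K$ clients and $T\ge2$ rounds. In round $t$, the server selects a set $A_t$ of at most $m\le K$ clients, with indicators $A_{k,t}$. A selected client has a completion state $x_{k,t}\in\{0,1\}$ and consumes energy $c_{k,t}\in[0,1]$. In the notation of [1], $c_{k,t}$ is $x_{k,t}E^{suc}_{k,t}+(1-x_{k,t})E^{wat}_{k,t}$, divided by a known upper bound. The server sees $(x_{k,t},c_{k,t})$ only after selecting $k$.

Client $k$ has budget $B_k\in(0,T]$. Write
$$S_{k,t}=\sum_{i\le t}A_{k,i}c_{k,i},\qquad \rho=\min_k\frac{B_k}T,\qquad \Lambda_k=1+\ln\frac T{B_k},\qquad\Lambda=1+\ln\frac1\rho .$$
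We consider two kinds of environment.

- *Adversarial:* the outcomes of round $t$ may depend on the whole past, but not on the random draw of $A_t$.
- *$w$-stationary:* the outcome vectors are i.i.d. over rounds, with unknown means $\mu_k=\mathbb E x_{k,t}$ and $\bar c_k=\mathbb Ec_{k,t}\ge w$. Dependence within a round is arbitrary.

## IV. Problem Formulation

A policy is *feasible* if $S_{k,T}\le B_k$ for all $k$ with probability one. It aims to maximize the expectation of
$$\mathrm{Rew}=\sum_{t,k}A_{k,t}x_{k,t}.$$
For $m=K$ this is problem P3 of [1]. We use a fixed limit $m$, whereas DCSE varies its selection number, and we do not normalize by $n_t$. Our results concern this objective rather than the training loss.

*Definition 1:* A schedule $q\in[0,1]^{K\times T}$ is *admissible* if $q_{k,t}$ is nonincreasing in $t$, $\sum_kq_{k,t}\le m$ for all $t$, and $\sum_tq_{k,t}c_{k,t}\le B_k$ for all $k$. Let
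$$X_k(q)=\sum_tq_{k,t}x_{k,t},\qquad \mathrm{OPT}=\max_{q\text{ admissible}}\sum_kX_k(q).$$

The maximum is taken in hindsight. It covers every fixed distribution, whether all clients stop together or each continues until its own battery is empty.

*Definition 2:* Fix $K$, $m$, and the ratios $B_k/T$. A feasible policy is *$\alpha$-competitive* if $\mathbb E\,\mathrm{Rew}\ge\mathbb E\,\mathrm{OPT}/\alpha-o(T)$ uniformly over adversaries. In a stationary environment, its *regret* is $\mathrm{OPT}_{\rm dyn}-\mathbb E\,\mathrm{Rew}$. Here $\mathrm{OPT}_{\rm dyn}$ is the supremum of the expected reward over feasible online policies that know the distribution.

## V. Solution and Algorithm

### A. Exp3 With Energy Caps

Let $C_{k,t}=\sum_{i\le t}c_{k,i}$. Every admissible schedule satisfies $q_{k,t}C_{k,t}\le B_k$, and hence $q_{k,t}\le h_k(C_{k,t})$, where
$$h_k(z)=\min\{1,B_k/z\},\qquad H_k(z)=\int_0^zh_k,\qquad H_k(T)=B_k\Lambda_k .$$
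Selecting client $k$ at rate $h_k/\Lambda_k$ therefore keeps up with a $1/\Lambda_k$ fraction of every admissible schedule, at a total cost of at most about $B_k$.

Since $C_{k,t}$ is not observed, we estimate it. Let $p_{k,t}$ be the selection probability and let $\gamma>0$. Define
$$\hat c_{k,t}=\frac{A_{k,t}c_{k,t}}{p_{k,t}+\gamma},\qquad \hat C_{k,t}=\sum_{i\le t}\hat c_{k,i},\qquad \hat x_{k,t}=1-\frac{A_{k,t}(1-x_{k,t})}{p_{k,t}+\gamma}.\tag{2}$$
Given $\beta_k\in(0,1]$ and a floor $\nu\ge0$, the *cap* of client $k$ is
$$a_{k,t}=\beta_k\tilde h_{k,t}-\gamma,\qquad \tilde h_{k,t}=h_k(\hat C_{k,t-1}+1/\gamma)\,\mathbf 1\{\hat C_{k,t-1}+1/\gamma\le T\}.\tag{3}$$
Caps are nonincreasing in $t$. A client is *active* while $a_{k,t}>\nu$. With $\bar\beta=\max_k\beta_k$, let
$$Q_t=\Big\{u:\ \nu\le u_k\le a_{k,t}\text{ for active }k,\ \ u_k=0\text{ otherwise},\ \ \sum_ku_k\le\bar\beta m\Big\}.$$
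Finally, let $\mathrm{KL}_t(u,v)=\sum_k[u_k\ln(u_k/v_k)-u_k+v_k]$, summed over the clients active in round $t$.

### B. Algorithm

**Algorithm 1: Energy-Capped Selection Based on Exp3 (ECSE).**

Set $v_{k,1}=m/K$. In each round $t$:

1. Compute $u_t=\arg\min_{u\in Q_t}\mathrm{KL}_t(u,v_t)$.
2. Set $p_t=u_t$.
3. Draw $A_t$ with marginals $p_t$ and $|A_t|\le m$.
4. Update (2) and set $v_{k,t+1}=u_{k,t}\exp(\gamma\hat x_{k,t})$.

On active clients, step 1 has the form $u_{k,t}=\min\{a_{k,t},\max\{\nu,\vartheta v_{k,t}\}\}$ for a scalar $\vartheta\in(0,1]$, which is found by sorting. For step 3, use systematic sampling. Place half-open intervals of lengths $p_{k,t}$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

ECSE may leave energy and slots unused. The second algorithm releases the energy that the caps can no longer demand.

We first normalize all budgets to $B=\rho T$ by replacing $c_{k,t}$ with $c_{k,t}B/B_k$. This changes neither feasibility nor the benchmarks. The bound $w$ refers to the normalized costs. Drop the index from $h_k$ and $H_k$, assume $\rho\le w/16$, and set
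$$\delta=\sqrt{\rho/w},\qquad \alpha=\max\Big\{\Lambda,\frac1{(1-\delta)^3w}\Big\},\qquad\tau=\lceil(1-\delta)T\rceil,\tag{4}$$
$$L=2\ln(KT),\quad\gamma=\sqrt{\frac{mL}{KT}},\quad\xi=\frac L\gamma,\quad\nu=\frac{2\gamma}{\rho^2},\quad\sigma=\frac{4\xi}{\rho^2},\quad\varepsilon=\frac{32\xi}{\rho^4T},\quad\beta_k=\beta=\frac{1-\varepsilon}\alpha .$$
If $\varepsilon>1/2$, the algorithm selects nobody.

Let $J(z,n)=H(z+n)-H(z)$. Client $k$ is *safe* in round $t$ if
$$B-S_{k,t-1}\ge\beta J(\hat C_{k,t-1},T-t+1)+\xi+2.\tag{5}$$
For $t\le\tau$, it is *behind* if $S_{k,t-1}\le\rho(t-1)/(1-\delta^2)$. For $t>\tau$, its *energy allowance* is
$$r_{k,t}=\rho+g_t(\rho\tau-S_{k,\tau}-\sigma),\qquad g_t=\frac{1-\beta T/t}{\sum_{i=\tau+1}^T(1-\beta T/i)}.\tag{6}$$
The allowances of client $k$ sum to $B-S_{k,\tau}-\sigma$. The profile $g_t$ is common to all clients, which will let us add allowances over sets of clients.

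If $k$ has been selected $n$ times before round $t$, let $\omega_{k,t}=\sqrt{L/\max\{1,n\}}$. Let $\tilde\mu_{k,t}$ and $\tilde c_{k,t}$ be its empirical mean completion and cost, each increased by $\omega_{k,t}$. An empty mean is zero.

**Algorithm 2: ECSE With Release (ECSE-R).**

Run Algorithm 1 with the parameters above and two changes.

1. *Guard:* a client with less than one unit of energy becomes inactive.
2. *Release:* in step 2, let $p_t$ maximize $\langle\tilde\mu_t,p\rangle$ subject to $u_t\le p\le U_t$ and $\sum_kp_k\le m$, where
$$U_{k,t}=\begin{cases}1,&t\le\tau,\ k\text{ active, safe, and behind},\\ \max\{u_{k,t},\min\{1,r_{k,t}/\tilde c_{k,t}\}\},&t>\tau,\ k\text{ active and safe},\\ u_{k,t},&\text{otherwise.}\end{cases}$$

Both algorithms take $O(K\log K)$ operations per round.

### C. Theoretical Analysis

Let $\lambda=\ln(eK/m)$ and $\chi=1/\rho$. If completed attempts are known to cost at least $\kappa\in(0,1]$, one may take $\chi=\min\{1/\rho,1/\kappa\}$ instead.

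*Theorem 1:* Run ECSE with $\beta_k=1/\Lambda_k$, $\nu=0$, and $\gamma=\sqrt{\chi m\lambda/(KT)}$. It is feasible, and against every adversary
$$\mathbb E\,\mathrm{Rew}\ge\mathbb E\max_{q\text{ admissible}}\sum_k\frac{X_k(q)}{\Lambda_k}-11\sqrt{\chi mKT\lambda}.$$
In particular, it is $\Lambda$-competitive.

*Proof:* See Appendix A. ∎

Thus a small battery discounts only the contribution of its owner. The next theorem is the main result.

*Theorem 2:* Let all budgets equal $\rho T$, with $0<\rho\le w/16$ and $w\le1$. ECSE-R is feasible and has both of the following guarantees, where $\alpha$ is given by (4) and the implied constants are absolute.

1. Against every adversary, with arbitrary costs in $[0,1]$,
$$\mathbb E\,\mathrm{Rew}\ge\frac{\mathbb E\,\mathrm{OPT}}\alpha-O\big(\rho^{-4}\sqrt{mKT\ln(KT)}\big).$$
2. In every $w$-stationary environment,
$$\mathbb E\,\mathrm{Rew}\ge\mathrm{OPT}_{\rm dyn}-O\big(\rho^{-4}\sqrt{mKT\ln(KT)}\big).$$

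*Proof:* See Appendix B. ∎

*Theorem 3:* Suppose a feasible policy is $\alpha'$-competitive, even if only against oblivious adversaries.

1. Then $\alpha'\ge\Lambda$.
2. Let all budgets equal $\rho T$, with $\rho\le w\le1$ and $K\ge mw/\rho$. If the policy also has regret $o(T)$ in every $w$-stationary environment, then $\alpha'\ge1/(w+\rho/m)$.

Both statements hold even if the benchmark is limited to fixed distributions with a common stopping time.

*Proof:* See Appendix C. ∎

The ratio in Theorem 2 is therefore exactly optimal whenever $(1-\delta)^3w\Lambda\ge1$. In its remaining range, it is within a factor $(1+\delta^2)(1-\delta)^{-3}$ of the best ratio compatible with sublinear regret, provided $K\ge mw/\rho$. For example, $\rho=0.01$ and $w=1/2$ give the optimal ratio $1+\ln100\approx5.61$, whereas $1/\rho=100$.

## VI. Conclusion

With one battery per client, the optimal competitive ratio against nonincreasing schedules is $1+\ln(1/\rho)$. For a fixed lower bound $w$ on the mean costs and sufficiently small $\rho$, the same ratio is attainable together with sublinear regret in stationary environments. We have not optimized the factor $\rho^{-4}$. The exact simultaneous ratio remains open when $\rho>w/16$ or when the second term of (4) dominates.

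## Appendix A: Proof of Theorem 1

The four lemmas below apply to both algorithms. They assume $\gamma\le1$ and $K\nu\le\bar\beta m$. They use that $p_t\ge u_t$ and that $p_t$ vanishes on inactive clients.

Let $\mathbb E_t$ condition on the past and on the outcomes of round $t$. We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^y$ with probability at most $e^{-y}$.

*Lemma 1:* Always $\hat C_{k,t}\le T$. If $p_{k,t}=u_{k,t}$, then
$$A_{k,t}c_{k,t}\le\beta_k\big[H_k(\hat C_{k,t})-H_k(\hat C_{k,t-1})\big].$$

*Proof:* Only active clients are selected and $\hat c_{k,t}\le1/\gamma$, so (3) gives the first claim. For an active client,
$$A_{k,t}c_{k,t}=(u_{k,t}+\gamma)\hat c_{k,t}\le\beta_kh_k(\hat C_{k,t-1}+1/\gamma)\,\hat c_{k,t}.$$
The second claim follows because $h_k$ is nonincreasing and $\hat C_{k,t}\le\hat C_{k,t-1}+1/\gamma$. ∎

*Lemma 2:* Omit the indices $k,t$. For $z\in\{c,1-x\}$,
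$$\mathbb E_t\exp\frac{\gamma zA}{p+\gamma}\le1+\gamma z.\tag{7}$$
Moreover, $\mathbb E_t\hat x\ge x$, $\ u\,\mathbb E_t\hat x\le ux+\gamma$, and $u\,\mathbb E_t\hat x^2\le2$.

*Proof:* For (7) we may assume $p>0$. With $y=\gamma z/(p+\gamma)<1$, we have $e^y-1\le y/(1-y)\le\gamma z/p$. The other claims follow from $u\le p$, from $\mathbb E_t\hat x=x+(1-x)\gamma/(p+\gamma)$, and from $\mathbb E_t\hat x^2\le1+p/(p+\gamma)^2$. ∎

*Lemma 3:* Let $n\le T$ and $q_t\in Q_t$ for $t\le n$. Put $V=\sum_{t<n}\sum_k(q_{k,t+1}-q_{k,t})_+$. On every sample path,
$$\sum_{t\le n}\langle\hat x_t,q_t-u_t\rangle\le\frac{m(\lambda+1)+(2+\ln(1/\nu))V}\gamma+\gamma\sum_{t,k}u_{k,t}\hat x_{k,t}^2 .$$
The term containing $V$ is omitted when $V=0$.

*Proof:* The update gives
$$\gamma\langle\hat x_t,q_t-u_t\rangle=\mathrm{KL}_t(q_t,u_t)-\mathrm{KL}_t(q_t,v_{t+1})+\mathrm{KL}_t(u_t,v_{t+1}).$$
Since $|\gamma\hat x_{k,t}|\le1$, the last term is at most $\gamma^2\sum_ku_{k,t}\hat x_{k,t}^2$. The Pythagorean inequality for Bregman projections and the shrinking of the active set give
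$$\mathrm{KL}_t(q_t,u_t)\le\mathrm{KL}_t(q_t,v_t)\le\mathrm{KL}_{t-1}(q_t,v_t),$$
where $\mathrm{KL}_0$ sums over all clients.

Let $\Psi(q)=\sum_k(q_k\ln q_k-2q_k)\le0$. Then $\mathrm{KL}_0(q_1,v_1)\le\Psi(q_1)+m(\lambda+1)$. Also
$$\mathrm{KL}_t(q_{t+1},v_{t+1})-\mathrm{KL}_t(q_t,v_{t+1})=\Psi(q_{t+1})-\Psi(q_t)+\sum_{k\text{ active at }t}(q_{k,t+1}-q_{k,t})(1-\ln v_{k,t+1}).$$
In this sum $\nu/e\le v_{k,t+1}\le e$, so the last factor lies in $[0,2+\ln(1/\nu)]$. Summing over $t$ proves the lemma. ∎

*Lemma 4:* Let $\mathcal F$ be the event that the guard ever deactivates a client; it is empty for ECSE. Then
$$\mathbb E\,\mathrm{Rew}\ge\mathbb E\max_{q\text{ admissible}}\sum_k\beta_kX_k(q)-\frac{7\chi m\lambda}\gamma-(4\gamma+2\nu)KT-mT\Pr(\mathcal F).$$

*Proof:* Define the nonnegative variables
$$Y_k=\max_{0\le t\le T}(\hat C_{k,t}-C_{k,t}),\qquad Y'_k=\max_{0\le t\le T}\sum_{i\le t}(x_{k,i}-\hat x_{k,i}).$$
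By (7) and Ville's inequality, each exceeds $y$ with probability at most $e^{-\gamma y}$. Let $W$ and $W'$ be the sums of the $m$ largest $Y_k$ and $Y'_k$, respectively. We have $W\le my+\sum_k(Y_k-y)_+$. Taking $y=\ln(K/m)/\gamma$ gives $\mathbb EW\le m\lambda/\gamma$, and the same bound holds for $W'$.

Fix a sample path and an admissible $q$. With $z=Y_k+1/\gamma$, we claim that
$$\sum_tx_{k,t}(q_{k,t}-\tilde h_{k,t})_+\le2\chi q_{k,1}z.\tag{8}$$
The indicator in (3) vanishes only if $t-1+z>T$. There are at most $z$ such rounds, and together they contribute at most $q_{k,1}z$.

For the other rounds, let $f(y)=\min\{q_{k,1},B_k/y\}$. Then $q_{k,t}\le f(C_{k,t})$ and $\tilde h_{k,t}\ge f(C_{k,t-1}+z)$. Since $f$ is nonincreasing and $(q_{k,1}/B_k)$-Lipschitz, these rounds contribute at most $q_{k,1}z/\rho$. If $x_{k,t}\le c_{k,t}/\kappa$ for all $t$, their contribution is also at most
$$\frac1\kappa\sum_t\int_{C_{k,t-1}}^{C_{k,t}}[f(y)-f(y+z)]\,dy\le\frac1\kappa\int_0^zf\le\frac{q_{k,1}z}\kappa .$$
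As $\chi\ge1$, this proves (8).

For active $k$ set
$$q'_{k,t}=\nu+\Big(1-\frac{K\nu}{\bar\beta m}\Big)\min\{\beta_kq_{k,t},\,a_{k,t}-\nu\},$$
and set $q'_{k,t}=0$ otherwise. Then $q'_t\in Q_t$, and every coordinate is nonincreasing in $t$. Outside $\mathcal F$, an inactive client has $\beta_k\tilde h_{k,t}\le\gamma+\nu$. The scaling factor loses at most $K\nu$ per round. Hence (8) gives
$$\sum_k\beta_kX_k(q)\le\sum_t\langle x_t,q'_t\rangle+2\chi\Big(W+\frac m\gamma\Big)+(\gamma+2\nu)KT+mT\mathbf 1_{\mathcal F}.$$

Summation by parts gives $\sum_t\langle x_t-\hat x_t,q'_t\rangle\le\sum_kq'_{k,1}Y'_k\le W'$. Lemma 3 with $V=0$ then yields
$$\sum_t\langle x_t,q'_t\rangle\le W'+\frac{m(\lambda+1)}\gamma+\sum_t\langle\hat x_t,u_t\rangle+\gamma\sum_{t,k}u_{k,t}\hat x_{k,t}^2 .$$
The right side does not depend on $q$. By Lemma 2, its last two terms together have expectation at most $\mathbb E\,\mathrm{Rew}+3\gamma KT$. Collecting terms with $\lambda,\chi\ge1$ completes the proof. ∎

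*Proof of Theorem 1:* If $\gamma>1$, nobody is selected and the additive term exceeds $mT$. Otherwise, Lemma 1 gives $S_{k,T}\le H_k(T)/\Lambda_k=B_k$, and Lemma 4 gives the reward bound. ∎

## Appendix B: Proof of Theorem 2

The guard makes ECSE-R feasible. Put $\Gamma=m\xi=\gamma KT=\sqrt{mKTL}$. If $\varepsilon>1/2$, then $mT<64\Gamma/\rho^4$ and both claims are trivial.

Assume $\varepsilon\le1/2$, that is, $\xi\le\rho^4T/64$. Since $3<\alpha\le1/\rho$, $\rho\le\delta^2\le1/16$, and $\max\{1,1/\gamma,\gamma T\}\le\xi$, we have
$$\frac\rho2\le\beta\le\frac13,\quad\gamma+\nu\le\frac{\beta\rho}2,\quad K\nu\le\beta m,\quad\delta T\ge64\xi,\quad\frac\sigma\rho\le\tau,\quad\frac{\varepsilon\delta B}2\ge4\sigma.\tag{9}$$
The function $H$ is 1-Lipschitz, and $h$ is $(1/B)$-Lipschitz. The function $J(z,n)$ is nonincreasing and 1-Lipschitz in $z$.

### A. The Adversarial Guarantee

By (7), Ville's inequality, and a union bound over $k$ and $i$, with probability at least $1-1/(KT)$,
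$$\hat C_{k,t}-\hat C_{k,i}\le t-i+\xi\quad\text{for all }k\text{ and }0\le i<t\le T.\tag{10}$$

Under (10) the guard never acts. To see this, fix a client and a time. If the client has never had $p_{k,t}>u_{k,t}$, Lemma 1 bounds its spending by $\beta H(T)\le(1-\varepsilon)B\le B-1$. Otherwise, let $t$ be the latest such round, so that (5) held in round $t$. By Lemma 1 and (10), the spending from round $t$ up to the given time is at most $1+\beta J(\hat C_{k,t-1},T-t+1)+\xi$. At least one unit therefore remains.

Apply Lemma 4 with $\chi=1/\rho$. Since $\lambda\le L$, it gives $\mathbb E\,\mathrm{Rew}\ge\beta\,\mathbb E\,\mathrm{OPT}-O(\Gamma/\rho^2)$. Replacing $\beta$ by $1/\alpha$ costs at most $\varepsilon mT=32\Gamma/\rho^4$. This proves part 1.

### B. Two Deterministic Inequalities

Let $w'=(1-\rho^2)w$, $\delta'=\delta/(1-\delta)^2$, and $\phi(s)=1-s/(1-\delta^2)$. Let $\Phi(y)=H(yT)/B$. This concave function equals $y/\rho$ for $y\le\rho$ and $\Lambda+\ln y$ for $y\ge\rho$. Since $w'\ge(1-\delta^2)w$,
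$$\alpha\ge\frac{1+\delta}{(1-\delta)^2w'},\qquad\text{and also}\qquad\phi(1-\delta)=\frac\delta{1+\delta}.\tag{11}$$

*Lemma 5:* For $0\le s\le1-\delta$ and $w'\le y\le1$,
$$\Phi(w's+1-s)-\Phi(w's)\le\alpha\phi(s),\tag{12}$$
$$\Phi(y)-\Phi\big((1-\rho^2)ys\big)+\delta'(1/y-1)\le\alpha\phi(s).\tag{13}$$

*Proof:* For (12), let $s_0=\rho/w'$ and $s_1=s_0/(1-\delta^2)\le1.1\delta^2$. On $[0,s_0]$ the left side is at most the affine function $\Lambda-s/s_0$. Since $\Lambda\le\alpha$, it suffices to show $\Lambda-1\le\alpha(1-s_1)$. This is immediate if $\alpha s_1\le1$. Otherwise $\alpha>14$ and $1/\delta^2<1.1\alpha$, so
$$\Lambda-1=\ln\frac1{\delta^2w}\le\ln(1.1\alpha^2)\le\frac\alpha2\le\alpha(1-s_1).$$

On $[s_0,1-\delta]$, divide (12) by $1-s$. The left side becomes $\int_0^1(w's+(1-s)z)^{-1}dz$, which is convex in $s$. The right side becomes $\alpha(1-\delta^2/(1-s))/(1-\delta^2)$, which is concave. It remains to check $s=1-\delta$. There the left side of (12) is at most $\delta/(w'(1-\delta))$, and (11) applies.

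In (13) the left side is convex in $s$ and the right side is affine, so we check the two endpoints. At $s=1-\delta$, the left side is
$$-\ln(1-\rho^2)-\ln(1-\delta)+\delta'(1/y-1)\le\delta^2+\frac\delta{1-\delta}+\delta'(1/y-1)\le\frac{\delta'}{w'},$$
and (11) applies.

At $s=0$, the left side is $\Lambda+\ln y+\delta'(1/y-1)$. It is convex in $1/y$ and equals $\Lambda$ at $y=1$, so we only need to consider $y=w'$. If $w'\ge\delta'$, then $\ln(1/w')\ge1-w'\ge\delta'(1/w'-1)$, and the value is at most $\Lambda$. If $w'<\delta'$, then $1/\delta\ge4$ gives
$$\Lambda+\ln w'\le1+2\ln\frac1\delta\le\frac1\delta\le\frac1{(1-\delta)^2w'}.$$
Adding $\delta'/w'$ and using (11) finishes the proof. ∎

### C. The Safety Test in a Stationary Environment

Let $\mathcal G$ be the event that, for all $k$ and $0\le i<t\le T$,
$$\bar c_k\sum_{j=i+1}^t\Big(1-\frac{2\gamma}{p_{k,j}+\gamma}\Big)-\xi\le\hat C_{k,t}-\hat C_{k,i}\le\bar c_k(t-i)+\xi,\tag{14}$$
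$$\Big|S_{k,t}-\bar c_k\sum_{j\le t}p_{k,j}\Big|\le\xi,\tag{15}$$
$$0\le\tilde\mu_{k,t}-\mu_k\le2\omega_{k,t},\qquad0\le\tilde c_{k,t}-\bar c_k\le2\omega_{k,t}.\tag{16}$$

The upper bound in (14) follows from Ville's inequality after averaging (7) over the outcomes. For the lower bound, put $\pi=\gamma/(p+\gamma)$. Given the past, $e^{-y}\le1-y+y^2/2$ for $y\ge0$ implies
$$\mathbb E e^{-\gamma\hat c}\le1-\gamma\bar c(1-\pi)(1-\pi/2)\le e^{-\gamma\bar c(1-2\pi)},$$
so Ville's inequality applies again. The Azuma–Hoeffding inequality gives (15), since $\xi^2\ge TL$. Hoeffding's inequality for the successive observations of each client gives (16). A union bound yields $\Pr(\mathcal G^c)=O(1/(KT))$.

On $\mathcal G$, (10) holds. By (3) and (9), all clients are then active through round $T_1=\lfloor T-2\xi\rfloor\ge\tau$. Active clients have $p_{k,t}\ge\nu$, so
$$(1-\rho^2)\bar c_kt-\xi\le\hat C_{k,t}\le\bar c_kt+\xi\qquad(t\le T_1).\tag{17}$$

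*Lemma 6:* On $\mathcal G$, every client that is behind in a round $t\le\tau$ is safe. For $\tau<t\le T_1$, every client is safe and $0<r_{k,t}\le w$.

*Proof:* Fix a client and omit its index. By (9) and (11), $\varepsilon B\phi(s)\ge4\sigma$ for $s\le1-\delta$.

*Rounds up to $\tau$.* Suppose the client is behind in round $t$, and put $s=(t-1)/T\le1-\delta$. Its remaining energy is at least $B\phi(s)$. By (17) and (12),
$$\beta J(\hat C_{t-1},T-t+1)\le(1-\varepsilon)B\phi(s)+\xi.$$
Since $4\sigma\ge2\xi+2$, the test (5) holds.

*Size of the allowance.* By (17), there is $y\in[(1-\rho^2)\bar c,\bar c]\subseteq[w',1]$ with $|\hat C_\tau-y\tau|\le\xi$. Let $t_0\le\tau$ be the last round in which the client is behind; round 1 is always such a round. Put $s=(t_0-1)/T$. In rounds $t_0+1,\dots,\tau$ we have $p=u$, so Lemma 1 and (17) give
$$B-S_\tau\ge B\phi(s)-\beta\big[H(y\tau)-H((1-\rho^2)ysT)\big]-2\xi-1.$$
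Since $y\tau\ge B$, we have $H(y\tau)+B\sum_{i=\tau+1}^T1/i\le H(yT)$. Thus (13) and $4\sigma\ge\sigma+2\xi+1$ imply
$$F:=B-S_\tau-\sigma-\beta B\sum_{i=\tau+1}^T\frac1i\ \ge\ \beta B\delta'\Big(\frac1y-1\Big).$$

Rearranging (6) gives $r_t=\beta B/t+g_tF$. The denominator of $g_t$ is at most $(1-\beta)\delta T$, so
$$tg_t\ge\frac{1-\delta-\beta}{(1-\beta)\delta}\ge\frac{1-3\delta/2}\delta\ge\frac1{\delta'}.$$
Consequently,
$$r_t\ge\frac{\beta B}{yt}\ge\beta\rho\qquad(\tau<t\le T).\tag{18}$$
The same denominator is at least $\frac59(\delta T-1)\ge\delta T/2$. Hence $r_t\le\rho(1+2/\delta)\le w$.

*Rounds after $\tau$.* Fix $\tau<t\le T_1$. Call a round $i\in(\tau,t)$ *light* if $p_i<\beta\rho/2$, and let $n$ be the number of light rounds. Light rounds make the cost estimate lag, but they also save energy.

The term $2\gamma/(p_i+\gamma)$ in (14) is at most $\rho^2$ in light rounds and at most $4\gamma/(\beta\rho)$ in the others. Using $\bar c\ge y$ and $\gamma T\le\xi$, we obtain
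$$\hat C_{i-1}\ge yi-\Delta\quad(\tau<i\le t),\qquad\Delta=\rho^2n+\frac{7\xi}{\beta\rho}.$$
By (18), $u_i\le\beta h(\hat C_{i-1})\le r_i+\beta\Delta/B$. Since $p_i\le\max\{u_i,r_i/\tilde c_i\}$ and $\tilde c_i\ge\bar c$, it follows that $\bar cp_i\le r_i+\beta\Delta/B$. In light rounds we have the stronger bound $\bar cp_i\le r_i-\beta\rho/2$. Summing over at most $\delta T$ rounds and using (15),
$$B-S_{t-1}\ge\sigma+\sum_{i=t}^Tr_i+\frac{n\beta\rho}2-\frac{\beta\Delta\delta}\rho-2\xi.$$

On the other hand, $yt+i-t\ge yi$ for $i\ge t$, so (18) gives
$$\beta J(\hat C_{t-1},T-t+1)\le\beta\Delta+\sum_{i=t}^T\frac{\beta B}{yt+i-t}\le\beta\Delta+\sum_{i=t}^Tr_i.$$
Subtract this from the previous inequality and use $1+\delta/\rho\le1/(2\rho)$. The terms in $n$ cancel, leaving at least $\sigma-2\xi-7\xi/(2\rho^2)\ge\xi+2$. This is (5). ∎

### D. The Stochastic Guarantee

For $z\in[0,1]$, let $I=I_z=\{k:\mu_k>z\}$. Write $p(I)=\sum_{k\in I}p_k$, and similarly for other vectors, so that $\langle\mu,p\rangle=\int_0^1p(I_z)\,dz$. Define the following functions of $z$:
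$$P=\sum_{k\in I}\frac\rho{\bar c_k},\qquad M=\min\{m,P\},\qquad N_t=\sum_{i\le t}p_i(I).$$
A feasible online policy selects client $k$ at most $B/\bar c_k$ times in expectation. Hence
$$\mathrm{OPT}_{\rm dyn}\le T\int_0^1M\,dz,\qquad\text{while}\qquad\mathbb E\,\mathrm{Rew}=\mathbb E\int_0^1N_T\,dz.\tag{19}$$

Let $D=\sum_k\max_t|S_{k,t}/\bar c_k-\sum_{i\le t}p_{k,i}|$. Doob's $L^2$ inequality and Cauchy–Schwarz give the first bound below. Summing the radii over the selections of each client and using Cauchy–Schwarz gives the second:
$$\mathbb ED\le2\sqrt{mKT/w},\qquad\mathbb E\sum_t\langle\omega_t,p_t\rangle\le3\Gamma.\tag{20}$$

Set $U'_{k,t}=U_{k,t}$ if $p_{k,t}=U_{k,t}$, and $U'_{k,t}=1$ otherwise. Then $U'_t\ge U_t$.

*Lemma 7:* On $\mathcal G$ there are errors $d_t(z)\ge0$ such that, for all $t\le T_1$ and all $z$,
$$p_t(I)\ge\min\{U'_t(I),M\}-d_t(z).$$
They satisfy $\mathbb E\big[\mathbf 1_{\mathcal G}\sum_{t\le T_1}\int_0^1d_t\,dz\big]=O(\Gamma/\rho^2)$.

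*Proof:* Order the clients by decreasing $\mu_k$. Let $n$ be the last round in which all clients are active. For $t\le n$, the greedy maximizer of $\langle\mu,\cdot\rangle$ over $Q_t$ is
$$u^\circ_{k,t}=\nu+\min\Big\{a_{k,t}-\nu,\ \Big(\beta m-K\nu-\sum_{j<k}(a_{j,t}-\nu)\Big)_+\Big\}.$$
The first argument of the minimum is nonincreasing in $t$, and the second is nondecreasing. Each coordinate is therefore unimodal and has upward variation at most 1. Since $a_{j,t}-\nu\ge\beta\rho/2$, only the first $2m/\rho+1$ coordinates can vary.

Apply Lemma 3 with $V\le2m/\rho+1$ and $\ln(1/\nu)\le L$. The event $\{t\le n\}$ and the vectors $u_t,u^\circ_t$ are determined before round $t$. Lemma 2 therefore gives
$$\mathbb E\sum_{t\le n}\langle\mu,u^\circ_t-u_t\rangle=O(\Gamma/\rho).\tag{21}$$
The differences $d'_t(z)=u^\circ_t(I)-u_t(I)$ are nonnegative and integrate to the summands of (21).

Now work on $\mathcal G$, where $n\ge T_1$. By (17),
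$$a_{k,t}\ge\frac{\beta\rho}{\bar c_k}\Big(1-\frac{2\xi}{wT}\Big)-\gamma.$$
Thus $u^\circ_t(I)=\min\{a_t(I),\beta m-\nu|I^c|\}\ge\beta M-O(\Gamma/(\rho^2T))$. Since $u_t$ has total mass at most $\beta m$,
$$m-u_t(I^c)\ge(1-\beta)m+u_t(I)\ge M-d'_t(z)-O\Big(\frac\Gamma{\rho^2T}\Big).\tag{22}$$

Relaxing slack constraints of a linear program preserves an optimal solution. So $p_t$ also maximizes $\langle\tilde\mu_t,p\rangle$ over $\{u_t\le p\le U'_t,\ \sum_kp_k\le m\}$. Let $p^\circ_t$ be the greedy maximizer of $\langle\mu,p\rangle$ over this set. Then
$$p^\circ_t(I)=\min\{U'_t(I),\,m-u_t(I^c)\}\ge p_t(I).$$
By (16) and the optimality of $p_t$,
$$\int_0^1[p^\circ_t(I)-p_t(I)]\,dz=\langle\mu,p^\circ_t-p_t\rangle\le\langle\tilde\mu_t-\mu,p_t\rangle\le2\langle\omega_t,p_t\rangle.$$
Let $d_t$ be the sum of $p^\circ_t(I)-p_t(I)$ and the two error terms in (22). The lemma follows from (20) and (21). ∎

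We now sum over the rounds, for fixed $z$ and on $\mathcal G$.

*Rounds up to $\tau$.* Suppose $N_{t-1}+D<M(t-1)$, which forces $t\ge2$. Let $I'$ be the clients of $I$ that are not behind. Then
$$\frac{t-1}{1-\delta^2}\sum_{k\in I'}\frac\rho{\bar c_k}\le\sum_{k\in I}\frac{S_{k,t-1}}{\bar c_k}\le N_{t-1}+D<M(t-1).$$
The weights $\rho/\bar c_k$ over $I\setminus I'$ therefore sum to at least $P-(1-\delta^2)M\ge\delta^2M$. Each weight is at most $\delta^2$, so at least $M$ clients of $I$ are behind. By Lemma 6 they have $U_{k,t}=1$, and Lemma 7 gives $p_t(I)\ge M-d_t$.

If instead $N_{t-1}+D\ge M(t-1)$, then $N_t\ge Mt-D-m$. Induction over the two cases yields
$$M\tau-N_\tau\le D+m+\sum_{t\le\tau}d_t.\tag{23}$$

*Rounds after $\tau$.* For $\tau<t\le T_1$, we claim that
$$U'_{k,t}\ge\frac{r_{k,t}}{\bar c_k}-\frac{2p_{k,t}\omega_{k,t}}w.$$
If $p_{k,t}<U_{k,t}$, this follows from $U'_{k,t}=1$ and $r_{k,t}\le w$. Otherwise, Lemma 6 gives $U'_{k,t}=p_{k,t}\ge r_{k,t}/\tilde c_{k,t}$, and (16) applies.

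By (6), $P\ge M$, and $\tau\ge\sigma/\rho$,
$$\sum_{k\in I}\frac{r_{k,t}}{\bar c_k}\ge P\Big[1+g_t\Big(\tau-\frac\sigma\rho\Big)\Big]-g_t(N_\tau+D)\ge M+g_tZ,$$
where $Z=M\tau-N_\tau-D-m\sigma/\rho$. Lemma 7 now gives
$$p_t(I)\ge M+g_t\min\{Z,0\}-d_t-\frac2w\langle\omega_t,p_t\rangle.$$

Sum over $\tau<t\le T_1$, using $g_t>0$, $\sum_{t>\tau}g_t=1$, and $T-T_1\le3\xi$. We obtain
$$MT-N_T\le\max\Big\{M\tau-N_\tau,\ D+\frac{m\sigma}\rho\Big\}+3m\xi+\sum_{\tau<t\le T_1}\Big(d_t+\frac2w\langle\omega_t,p_t\rangle\Big).$$
Insert (23), integrate over $z$, and take expectations. By (19), (20), and Lemma 7, the regret is $O(\Gamma/\rho^3)+mT\Pr(\mathcal G^c)=O(\Gamma/\rho^3)$. This proves part 2. ∎

## Appendix C: Proof of Theorem 3

Rounding the times below to integers changes rewards by $O(1)$, which we absorb in $o(T)$.

*Part 1.* Assume $\rho<1$; for $\rho=1$ the claim follows from an environment in which every attempt succeeds. All attempts cost 1. Only one client, with budget $B=\rho T$, ever succeeds.

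Fix $n\ge2$ and $\eta\in(0,1)$. Put $t_0=0$ and $t_i=\rho^{(n-i)/(n-1)}T$ for $1\le i\le n$. In environment $j$, the client succeeds independently with probability $\eta^{n-i}$ in each round of block $(t_{i-1},t_i]$ for $i\le j$. It never succeeds after $t_j$.

Let $y_i$ be the expected number of times it is selected in block $i$ of environment $n$. This number is the same in every environment $j\ge i$, and feasibility gives $\sum_iy_i\le B$. In environment $j$, the policy therefore earns at most $\eta^{n-j}(y_j+\eta B)$ in expectation.

Selecting the client with fixed probability $B/t_j$ until time $t_j$ is admissible. Its expected reward is at least $\eta^{n-j}B(1-t_{j-1}/t_j)$. Hence
$$y_j+\eta B\ge\frac B{\alpha'}\Big(1-\frac{t_{j-1}}{t_j}\Big)-o(T).$$
Summing over $j$ and letting $T\to\infty$ gives
$$\alpha'(1+n\eta)\ge1+(n-1)\big(1-\rho^{1/(n-1)}\big).$$
Let $\eta\to0$ and then $n\to\infty$ to obtain $\alpha'\ge1+\ln(1/\rho)$.

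*Part 2.* Let $n=\lceil mw/\rho\rceil$, so that $m\le n\le K$. Let $c=n\rho/m\in[w,w+\rho/m]$. If $c>1$, the claim follows from part 1, so assume $c\le1$.

Consider the stationary environment in which every attempt costs $c$, each of $n$ designated clients succeeds with probability $\eta$, and the other clients never succeed. Round robin over the designated clients, stopped $O(1)$ rounds early, is feasible and earns $\eta mT-O(1)$. A policy with regret $o(T)$ must therefore give these clients all but $o(T)$ of the $mT$ slots, in expectation. For fixed $s\in(0,1)$, their expected total remaining energy at time $sT$ is then at most
$$n\rho T-cmsT+o(T)=n\rho(1-s)T+o(T).$$

Now alter the environment after time $sT$, so that the designated clients always succeed at cost 1. The policy behaves identically up to that time. Its expected reward is at most $\eta mT+n\rho(1-s)T+o(T)$.

Selecting each designated client with fixed probability $q=\rho/(cs+1-s)$ throughout is admissible, because it spends exactly $\rho T$ per client and $q\le\rho/c=m/n$. This schedule earns at least $nq(1-s)T$. Letting $T\to\infty$ and then $\eta\to0$ gives $\alpha'\ge1/(cs+1-s)$. Finally, $s\to1$ gives $\alpha'\ge1/c\ge1/(w+\rho/m)$. ∎

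## References

[1] F. Shi, W. Lin, X. Wang, K. Li, and A. Y. Zomaya, "The analysis and optimization of volatile clients in over-the-air federated learning," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2024.3427709.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 19, no. 3, 2020.

[4] T. Huang, W. Lin, L. Shen, K. Li, and A. Y. Zomaya, "Stochastic client selection for federated learning with volatile clients," *IEEE Internet Things J.*, vol. 9, no. 20, 2022.

[5] Y. Sun, S. Zhou, Z. Niu, and D. Gündüz, "Dynamic scheduling for over-the-air federated edge learning with energy constraints," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

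[6] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, no. 1, 2014.

[7] D. P. Zhou and C. J. Tomlin, "Budget-constrained multi-armed bandits with multiple plays," in *Proc. AAAI*, 2018, arXiv:1711.05928.

[8] A. Badanidiyuru, R. Kleinberg, and A. Slivkins, "Bandits with knapsacks," *J. ACM*, vol. 65, no. 3, 2018.

[9] K. A. Sankararaman and A. Slivkins, "Combinatorial semi-bandits with knapsacks," in *Proc. AISTATS*, 2018, arXiv:1705.08110.

[10] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," in *Proc. FOCS*, 2019, arXiv:1811.11881.

[11] T. Kesselheim and S. Singla, "Online learning with vector costs and bandits with knapsacks," in *Proc. COLT*, 2020, arXiv:2010.07346.

[12] M. Castiglioni, A. Celli, and C. Kroer, "Online learning with knapsacks: The best of both worlds," in *Proc. ICML*, 2022, arXiv:2202.13710.

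[13] G. Fikioris and É. Tardos, "Approximately stationary bandits with knapsacks," in *Proc. COLT*, 2023, arXiv:2302.14686.

[14] M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, "A new benchmark for online learning with budget-balancing constraints," preprint, 2025.

[15] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," in *Proc. NeurIPS*, 2015.

[16] M. Herbster and M. K. Warmuth, "Tracking the best linear predictor," *J. Mach. Learn. Res.*, vol. 1, 2001.

[17] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. ACM EC*, 2014.

[18] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, 2001.

[19] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *Proc. WINE*, 2008.
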